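# Optimal Low-Rank Models for Multi-Class Classification on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable classifiers on graphs replace each vertex by a short vector and fit a multi-class linear model. We ask how short these vectors can be if no labeling of small cut size is to be lost. On every weighted undirected graph, the smallest such rank equals the VC dimension of the small cuts up to a universal constant, and it can be read from a Gomory–Hu tree. For directed graphs and hypergraphs, every concave bound on the VC dimension in terms of the cut size also bounds the rank, again up to a universal constant. Neither result loses a factor in the number of vertices or classes. Both follow from a robust form of Dilworth's theorem: the vertices can be ordered so that every small directed cut consists of few intervals. By comparison, Laplacian eigenvectors and the one-vs.-all strategy can each need linear rank where constant rank suffices.

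## I. INTRODUCTION

Vertex classification arises in citation, co-authorship and social networks, where linked vertices tend to share a class. To handle large graphs, Yang et al. [21] represent each vertex by its entries in $d$ eigenvectors of the graph Laplacian. They then learn one joint linear model for all classes, online and from selected labels. The rank $d$ determines the cost of each update, and also which labelings the model can express. They choose it by experiment.

It is natural to ask what rank a graph really requires. Existing results leave three difficulties. First, spectral truncation approximates the graph kernel, which need not preserve predictions. Second, the VC dimension bounds the rank from below, but this bound can be very weak: some classes of VC dimension two need polynomial rank [1]. The classical geometric representations of cuts cover minimum cuts [8] and cuts within a factor $6/5$ of the minimum [4], while tree packings [14] give larger cuts a rank that grows with the graph. Third, citations are directed and co-authorship forms a hypergraph, and these undirected representations do not apply to them.

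We determine the optimal rank of every undirected graph up to a universal constant. For every directed graph and hypergraph, we determine the best concave bound on the rank up to a universal constant. One embedding serves all cut sizes by truncation. For multi-class labelings, the relevant cut size is that of the hardest *pair* of classes, which can be far smaller than the total cut.

The proof has two steps. The first is the main new argument. It uses a branching process to show that, if small directed cuts cannot shatter many vertices, then some random spanning tree crosses each of them only a few times.

The second step replaces the random tree by a single tree. This is the strong form of Goddyn's thin tree conjecture [9], for which [3] and [2] lose factors $\log n/\log\log n$ and $\mathrm{poly}\log\log n$, respectively. We recall a 2026 announcement of a full proof by OpenAI, also using a fixed point and repeated halving, but have not been able to confirm or consult it. We claim no priority for that statement or that plan. We include a complete proof so that nothing rests on an unchecked citation.

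Section II fixes the setting and Section III states the main results. Sections IV and V carry out the two steps. Section VI compares the result with existing models, and Section VII concludes.

## II. GRAPH CLASSIFICATION

This section fixes notation, defines the cut size of a labeling, and then defines the optimal rank.

### A. Notation

The letter $C$ denotes universal constants that may differ between occurrences. In an undirected graph $H$, $\delta_H(S)$ is the set of edges with exactly one end in $S$. For a partition $P$, $\delta_H(P)$ is the set of edges between different parts. We write $[z]_+=\max(z,0)$. Metrics may assign distance zero to distinct points.

### B. Cut Size

A *network* consists of a finite set $V$, weights $w(u,v)\ge0$ on ordered pairs, and a set $U\subseteq V$ of $n\geq 2$ vertices to be classified. For $Z\subseteq V$ and $S\subseteq U$, let
$$\mathrm{out}(Z)=\sum_{u\in Z,\ v\notin Z}w(u,v),\qquad \mathrm{cut}(S)=\min_{Z\cap U=S}\mathrm{out}(Z).$$

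Directed graphs have $U=V$, and undirected graphs also have symmetric weights. Hypergraphs use auxiliary vertices [16]. For a hyperedge $e$, add vertices $e',e''$ and arcs $e'\to e''$, $u\to e'$ and $e''\to u$ for all $u\in e$, each with the weight of $e$. Then $\mathrm{cut}(S)$ is the total weight of the hyperedges split by $S$.

Let $\mathcal H_k=\{S\subseteq U:\mathrm{cut}(S)\le k\}$, and let $\mathrm{vc}(k)$ be its VC dimension. Since $\emptyset,U\in\mathcal H_0$, we have $\mathrm{vc}(k)\ge1$. Let $\overline{\mathrm{vc}}$ be the least concave majorant of $\mathrm{vc}$ on $[0,\infty)$. It is nondecreasing and satisfies $\overline{\mathrm{vc}}(2k)\le2\overline{\mathrm{vc}}(k)$.

**Definition 1.** *The pairwise cut size $\kappa(y)$ of a labeling $y:U\to\{1,\dots,K\}$ is the least $k\ge0$ with the following property. For any two nonempty classes, $\mathcal H_k$ contains a union of classes that includes exactly one of them.*

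For a graph, $\kappa(y)$ is at most the largest one-vs.-all cut, and hence at most the total weight between classes.

### C. Low-rank Linear Model

**Definition 2.** *Vectors $\mathbf m_u\in\mathbb R^d$, $u\in U$, realize $y$ if there is $W\in\mathbb R^{d\times K}$ such that, for every $u$, the unique largest coordinate of $W^\top\mathbf m_u$ has index $y_u$. The optimal rank $d(k)$ is the least $d$ for which one choice of vectors realizes every labeling with $\kappa(y)\le k$, for every $K$.*

Restricted to two classes, this quantity is the sign-rank of $\mathcal H_k$.

## III. OPTIMAL RANK

We first state the rank bound and the ordering theorem behind it. We then obtain an explicit formula for undirected graphs.

### A. General Networks

**Theorem 1.** *For every network and every $k\ge0$,*
$$\mathrm{vc}(k)\le d(k)\le C\,\overline{\mathrm{vc}}(k).$$
*Moreover, there is one embedding such that, for every $k$, an initial segment of at most $C\,\overline{\mathrm{vc}}(k)$ coordinates realizes all labelings with $\kappa(y)\le k$.*

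**Theorem 2.** *For every network and every $k\ge0$, there is an ordering of $U$ in which each $S\in\mathcal H_k$ separates at most $C\,\overline{\mathrm{vc}}(k)$ consecutive pairs.*

**Remark 3.** *If $\mathrm{vc}(k)\le a+bk$ for all $k$, then $d(k)\le C(a+bk)$ for all $k$. In a directed acyclic graph, $\mathcal H_0$ consists of the sets closed under reachability, and $\overline{\mathrm{vc}}(0)=\mathrm{vc}(0)$ is the size of the largest antichain. Concatenating the chains of Dilworth's theorem [7] gives the required ordering in this case. Theorem 2 extends it to sets that violate closure by weight $k$.*

Theorem 2 is proved in Sections IV and V, and Algorithm 1 summarizes the construction. To deduce Theorem 1, we use the moment curve as in [1] and the conversion of tree classifiers into linear models as in [6].

> **Algorithm 1** Low-Rank Embedding of a Network
>
> **Input:** A network and a cut size $k$.
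>
> **Output:** Vectors $\mathbf m_u$, $u\in U$.
>
> 1. Find a distribution over trees on $U$ that minimizes the largest expected number of edges crossing a set in $\mathcal H_k$ (Section IV).
> 2. Round it to a single tree (Section V).
> 3. Number $U$ in depth-first order. Let $a$ be the largest number of consecutive pairs separated by a set in $\mathcal H_k$.
> 4. Give the $i$-th vertex the vector $(1,i,\dots,i^a)$.

*Proof of Theorem 1.* Realizing the two-class labelings represents every $S\in\mathcal H_k$ by a homogeneous halfspace. Hence $d(k)\ge\mathrm{vc}(k)$.

For the upper bound, take the ordering of Theorem 2 and the vectors of Step 4. Given $S\in\mathcal H_k$, place a root between each pair of consecutive vertices that $S$ separates. This gives a polynomial of degree at most $a$ that is positive on $S$ and negative elsewhere on $U$. It is a linear function of $\mathbf m_u$.

Let $\kappa(y)\le k$. By induction on its size, we give each group of nonempty classes linear scores that correctly classify the vertices of that group. A single class is trivial. A larger group is split by some union of classes $S\in\mathcal H_k$. Construct scores for the two subgroups, and add a large positive multiple of the polynomial for $S$ to all scores in the subgroup inside $S$. Comparisons within each subgroup are unchanged, and the correct subgroup wins. Finally, give empty classes a very negative constant score.

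To serve all $k$, let $k_i$ be the largest value of $\mathrm{cut}(\cdot)$ with $\overline{\mathrm{vc}}(k_i)\le2^i$, if one exists. Concatenate the embeddings for $k_i$, $0\le i\le\lceil\log_2n\rceil$. The blocks up to $i=\lceil\log_2\overline{\mathrm{vc}}(k)\rceil$ suffice for $k$, and their total dimension is $O(\overline{\mathrm{vc}}(k))$. □

### B. Undirected Graphs

Every undirected graph has a Gomory–Hu tree [10]. This is a weighted tree on its vertices in which deleting an edge $uv$ leaves the two sides of a minimum $u$–$v$ cut, whose size is the weight of that edge. Let $\omega_1\le\dots\le\omega_{n-1}$ be the weights, and define
$$\tau(k)=1+\max\{t:\omega_1+\dots+\omega_t\le k\}.$$

**Theorem 4.** *For every weighted undirected graph and every $k\ge0$,*
$$\tau(k)\le\mathrm{vc}(k)\le d(k)\le C\,\tau(k).$$

**Remark 5.** *The optimal rank can therefore be computed in polynomial time up to a constant. If the minimum cut has size $\omega_1>0$, then $\tau(\alpha\omega_1)\le\alpha+1$. Thus all cuts within a factor $\alpha$ of the minimum are halfspaces of one embedding in dimension $O(\alpha)$.*

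*Proof.* Deleting the $\tau(k)-1$ lightest tree edges leaves $\tau(k)$ parts. Every graph edge between different parts belongs to one of the corresponding cuts. Hence every union of parts lies in $\mathcal H_k$, and $\mathrm{vc}(k)\ge\tau(k)$.

Conversely, let $u_1,\dots,u_N$ be shattered. Choose a uniformly random subset of them, and a set in $\mathcal H_k$ realizing it. Let $\rho(u,v)$ be the probability that this set separates $u$ and $v$. Then $\rho(u_i,u_j)=1/2$ for $i\ne j$, and $\sum_ew_e\rho(e)\le k$.

The functions $\beta_i=[1/4-\rho(\cdot,u_i)]_+$ have disjoint supports, and the triangle inequality gives $\sum_i|\beta_i(u)-\beta_i(v)|\le\rho(u,v)$. For $\xi$ uniform in $(0,1/4]$, the ball $B_i=\{v:\rho(v,u_i)<\xi\}$ separates $u$ and $v$ with probability $4|\beta_i(u)-\beta_i(v)|$. So some $\xi$ gives disjoint nonempty sets with $\sum_i\mathrm{cut}(B_i)\le4k$.

In the Gomory–Hu tree, identify each $B_i$ to one vertex, and likewise the set of remaining vertices if it is nonempty. Take a rooted spanning tree of the result. At least $N-1$ of the $B_i$ have a parent edge, whose weight is at most $\mathrm{cut}(B_i)$. Thus $\omega_1+\dots+\omega_{N-1}\le4k$.

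As the weights are sorted, $\tau(qk)\le q\tau(k)$ for every positive integer $q$. We obtain $\mathrm{vc}(k)\le\tau(4k)\le4\tau(k)$. For $k>0$ and all $k'\ge0$, it follows that
$$\mathrm{vc}(k')\le4\tau(k)(1+k'/k),$$
and hence $\overline{\mathrm{vc}}(k)\le8\tau(k)$. At $k=0$ we have $\overline{\mathrm{vc}}(0)=\mathrm{vc}(0)$, since $\mathrm{vc}$ is bounded and constant near zero. Now apply Theorem 1. □

## IV. RANDOM SPANNING TREES

This section bounds the length of a minimum spanning tree by the VC dimension, and then converts that bound into a distribution over trees. Trees on $U$ may use any pairs of vertices.

### A. Problem Setting

Call $(p,\rho)$ *$k$-feasible* if $p:V\to[0,1]$, $\rho$ is a metric on $V$ bounded by $1$, and
$$\ell(u,v):=\tfrac12\big(\rho(u,v)+p(u)-p(v)\big)\ge0,\qquad \sum_{u,v}w(u,v)\ell(u,v)\le k. \tag{1}$$

A random set $Z$ with $\mathrm{out}(Z)\le k$ gives such a pair. Take $p(u)=\Pr[u\in Z]$, and let $\rho$ be the probability of separation. Then $\ell(u,v)=\Pr[u\in Z,\ v\notin Z]$.

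### B. From Long Trees to Shattered Sets

Balls of $\rho$ can have large directed cuts, so the argument of Theorem 4 does not apply. We use level sets of a random perturbation of $p$ instead.

**Lemma 1.** *If $(p,\rho)$ is $k$-feasible, then a minimum spanning tree of $(U,\rho)$ has length $L\le C\,\overline{\mathrm{vc}}(k)$.*

*Proof.* Put $r_j=8^{-j}$. The *cells of level $j$* are the components of the graph on $U$ that joins pairs at distance at most $r_j$. Let $n_j$ be their number. By Kruskal's algorithm, $L$ is the integral over $r\in[0,1]$ of the number of components at distance $r$, minus one. Hence, for large enough $J$,
$$L\le9\sum_{j=1}^Jr_jn_j. \tag{2}$$
The cells of levels $1,\dots,J$ form a forest under inclusion. Equal sets at different levels count as different cells.

*A random cheap set.* Give each cell $X$ an independent uniform bit $\sigma_X$. For $X$ of level $j$, let
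$$b_X(v)=\min\{r_j/4,\ [r_j/2-\rho(v,X)]_+\},\qquad h=\tfrac14\sum_X\sigma_Xb_X.$$

We check that $h$ is $1$-Lipschitz. Cells of level $j$ are more than $r_j$ apart, so their functions $b_X$ have disjoint supports, and the sum of $\sigma_Xb_X$ over one level is $1$-Lipschitz. Fix $u,v$, and put $\Delta=\rho(u,v)$ and $t=\min\{\rho(u,U),\rho(v,U)\}$.

The levels with $r_j<8\Delta$ together contribute at most $\sum r_j/4\le3\Delta$ to $4|h(u)-h(v)|$. A level with $r_j\ge8\Delta$ contributes nothing if $t\ge r_j/2$. It also contributes nothing if $t\le r_j/8$, since then $u$ and $v$ are within $r_j/4$ of the same cell. At most one level has $r_j/8<t<r_j/2$, and it contributes at most $\Delta$. So $|h(u)-h(v)|\le\Delta$.

Draw $\theta$ uniformly from $[0,2]$, and set $Z=\{v:p(v)+h(v)\ge\theta\}$. Then $\Pr[u\in Z,\ v\notin Z]\le\ell(u,v)$, and (1) gives
$$\mathbb E[\mathrm{out}(Z)]\le k. \tag{3}$$

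*Pivotal cells.* For $X$ of level $j$, put $a_X=r_j/16$. For $u\in U$ we have $h(u)=\sum_{X\ni u}\sigma_Xa_X$. Let $u_X$ maximize $p$ on $X$, and define
$$t_X=p(u_X)+\sum_{Y\text{ proper ancestor of }X}\sigma_Ya_Y.$$
Call $X$ *pivotal* if $a_X/2<\theta-t_X\le a_X$. This event depends only on $\theta$ and the bits of the proper ancestors, and it has probability $a_X/4$. By (2), the expected number $\Pi$ of pivotal cells satisfies $\Pi\ge L/576$.

Along any chain of proper descendants of $X$, the values $a_Y$ sum to less than $a_X/7$. A pivotal cell $X$ therefore has two properties:

- (a) $u_X\in Z$ if and only if $\sigma_X=1$.
- (b) If $\sigma_X=0$, then no proper descendant of $X$ is pivotal.

Define the *offspring* of a pivotal cell $X$ by setting $\sigma_X=1$ and taking its topmost pivotal proper descendants. Let $o(X)$ be their number. Neither $o(X)$ nor the event that $X$ is pivotal depends on $\sigma_X$. Each pivotal cell is the offspring of at most one pivotal cell with bit $1$. Hence
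$$\mathbb E\sum_{X\text{ pivotal}}o(X)=2\,\mathbb E\sum_{X\text{ pivotal},\ \sigma_X=1}o(X)\le2\Pi. \tag{4}$$

*Bits that can be flipped independently.* Mark each cell independently with probability $1/2$. Let $\mathcal A$ be the set of marked pivotal cells whose offspring are all unmarked and have bit $0$.

The offspring of $X$ can be found by exploring downward without reading their own bits. So, given that $X$ is pivotal and given its offspring, $X\in\mathcal A$ with probability $\frac12\,4^{-o(X)}$. Jensen's inequality and (4) give
$$\mathbb E|\mathcal A|\ge\Pi/32. \tag{5}$$

By (b), a cell $X\in\mathcal A$ has no marked pivotal proper descendant, for either value of $\sigma_X$. In particular, the cells of $\mathcal A$ are disjoint.

Flipping $\sigma_X$ for $X\in\mathcal A$ leaves $\mathcal A$ unchanged. The membership of $X$, and of cells disjoint from $X$, does not depend on this bit. Proper descendants of $X$ are excluded by the previous paragraph. Proper ancestors are excluded before and after the flip, because $X$ stays marked and pivotal.

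For fixed $\theta$ and marks, the bit vectors thus split into subcubes. On each subcube, $\mathcal A$ is constant and exactly its bits vary. By (a), the corresponding sets $Z$ realize all $2^{|\mathcal A|}$ patterns on $\{u_X:X\in\mathcal A\}$.

Let $c$ be the average of $\mathrm{out}(Z)$ over the subcube. By Markov's inequality, $\mathcal H_{2c}$ realizes at least half of these patterns. The Sauer–Shelah lemma then gives $\mathrm{vc}(2c)\ge(|\mathcal A|-1)/2$, so $|\mathcal A|\le3\,\mathrm{vc}(2c)$. By (3) and concavity,
$$\mathbb E|\mathcal A|\le3\,\overline{\mathrm{vc}}(2k)\le6\,\overline{\mathrm{vc}}(k).$$
Together with (5) and $\Pi\ge L/576$, this proves the lemma. □

### C. A Distribution over Trees

The next step is the usual duality for trees of low crossing number; compare [11].

**Theorem 6.** *There is a distribution over trees $T$ on $U$, with rational probabilities, such that $\mathbb E|\delta_T(S)|\le C\,\overline{\mathrm{vc}}(k)$ for every $S\in\mathcal H_k$.*

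*Proof.* Given a distribution on $\mathcal H_k$, extend each $S$ to a set $Z$ with $\mathrm{out}(Z)\le k$, and form the feasible pair of Section IV-A. The $\rho$-length of a tree is its expected number of edges crossing $S$. Lemma 1 gives a tree for which this is at most $C\,\overline{\mathrm{vc}}(k)$. Apply the minimax theorem to this finite game with integer payoffs. □

**Remark 7.** *This already gives a randomized polynomial-time construction with a logarithmic loss. The feasible pairs form a polytope with polynomially many constraints. The ellipsoid method therefore finds a point $x$ of the spanning tree polytope with $\sum_ex_e\rho(e)\le C\,\overline{\mathrm{vc}}(k)$ for all feasible pairs. Swap rounding [5] draws a tree with marginals $x$ whose edge counts obey Chernoff bounds. Since $|\mathcal H_k|\le(n+1)^{\mathrm{vc}(k)}$, a union bound gives rank $O(\overline{\mathrm{vc}}(k)+\mathrm{vc}(k)\log n)$ with probability at least $1/2$.*

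## V. A SINGLE SPANNING TREE

We now remove the logarithm. We first reduce effective resistances without enlarging cuts, following the idea of shortcuts along hierarchies in [2]. We then halve the graph repeatedly, as in [12].

### A. Problem Setting

A multigraph has *strength at least $s$* if every partition $P$ of its vertices has at least $s(|P|-1)$ crossing edges. A union of $s$ spanning trees has this property. Conversely, such a graph contains $\lfloor s\rfloor$ edge-disjoint spanning trees [18], [20].

**Theorem 8 (thin trees).** *A multigraph $H$ of strength at least $s\ge1$ has a spanning tree $T$ with $|\delta_T(S)|\le(C/s)\,|\delta_H(S)|$ for every $S$.*

Let $H$ have vertex set $U$, and identify it with its edge multiplicities. A *shortcut* is a weighting $D\ge H/2$ of the pairs of $U$ in which every cut $S$ has weight at most $|\delta_H(S)|$.

Write $R_D$ for effective resistance. We use its standard properties. It is a metric, and it is convex and nonincreasing in $D$. Its sum over the edges of an unweighted multigraph is at most the number of vertices (Foster's theorem).

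In the next two lemmas, $H$ has strength at least $s$, where $s$ exceeds a large universal constant, and $\varepsilon=s^{-1/5}$.

### B. Shortcuts for Nested Partitions

**Lemma 2.** *Consider a chain of nontrivial partitions of $U$, ordered by refinement, whose parts induce subgraphs of strength at least $s/2$. There is a shortcut $D$ such that, for every $P$ in the chain, the average of $R_D$ over $\delta_H(P)$ is at most $C_1\varepsilon$. Here $C_1$ is universal.*

*Proof.* Append the trivial partition to the chain. Let $P_1$ be the finest partition, and put $m_j=|\delta_H(P_j)|$. Let $P_{j+1}$ be the first later partition with at most $m_j/2$ crossing edges, stopping at the trivial one. Put $F_j=\delta_H(P_j)\setminus\delta_H(P_{j+1})$. For nontrivial $P_j$, strength gives $|P_j|\le2m_j/s$.

Let $\mathcal K$ be the convex set of weightings $D\ge H$ satisfying
$$\sum_{e\in F_j}R_D(e)\le5\varepsilon m_j\quad\text{for all }j. \tag{6}$$
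Since the $m_j$ at least halve, each $D\in\mathcal K$ has average resistance at most $20\varepsilon$ across every partition of the original chain.

For a metric $\rho$, write $\rho(D)=\sum_eD_e\rho(e)$. It suffices to find, for every nonnegative combination $\rho$ of cut metrics, some $D\in\mathcal K$ with $\rho(D)\le C\rho(H)$. Indeed, the minimax theorem then gives one $D\in\mathcal K$ whose cuts are at most $C+1$ times those of $H$. The weighting $H/2+D/(2C+2)$ is the required shortcut.

Fix such a $\rho$, and regard the vertices as points of $\ell_1$.

*Construction.* Put
$$r_j=\varepsilon\rho(F_j)/m_j,\qquad\lambda_j=r_j/\varepsilon^2.$$
Call an edge of $F_j$ *short* if its length is at most $\lambda_j$. At most $\varepsilon m_j$ edges are not short. Let $Q_j$ be a maximal set of endpoints of short edges with pairwise distances greater than $r_j$. Call level $j$ *spread* if $|Q_j|>\varepsilon m_j$. Start with $D=H$.

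Suppose $j$ is not spread. Take as *hubs* the set $Q_j$ and the endpoints of the edges that are not short. There are at most $3\varepsilon m_j$ hubs, and each endpoint $u$ of $F_j$ has a hub $u^*$ within distance $r_j$. For each $uv\in F_j$, add $u^*v^*$ with weight $1$, and add $uu^*$ and $vv^*$ with weight $1/\varepsilon$, omitting loops.

Then $R_D(u,v)\le2\varepsilon+R_D(u^*,v^*)$, so Foster's theorem for the graph on the hubs gives (6). The increase in $\rho(D)$ is at most
$$\rho(F_j)+2m_jr_j+2m_jr_j/\varepsilon\le5\rho(F_j).$$

If $j$ is spread, add $F_j$ with weight $1/\varepsilon$. This also gives (6), at cost $m_jr_j/\varepsilon^2$. It remains to bound the sum of these costs.

*Reduction to separated scales.* Scan the spread levels with $r_j>0$ in order. Keep the first. After that, keep $j$ if $r_j\ge20\lambda_i$, where $i$ is the last kept level. Since $\sum_{j>i}m_j\le m_i$,
$$\sum_{j\text{ spread}}m_jr_j/\varepsilon^2\le21\,\varepsilon^{-5}\sum_{j\text{ kept}}|Q_j|r_j. \tag{7}$$

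Let $P_0$ consist of singletons. Within each part of $P_{j+1}$, contract the parts of $P_j$ and choose the shortest of $\lfloor s/2\rfloor$ disjoint spanning trees. The union over all $j\ge0$ is a spanning tree $T_0$ that is connected on every part of every $P_j$. It satisfies $\rho(T_0)\le3\rho(H)/s$. We will show that
$$\sum_{j\text{ kept}}|Q_j|r_j\le256\,\rho(T_0). \tag{8}$$
Since $\varepsilon^{-5}=s$, equations (7) and (8) complete the proof.

*Proof of (8).* A *skeleton* is a finite tree drawn in $\ell_1$ with straight edges. Accidental crossings are ignored, and length is counted with multiplicity. We maintain the following invariant. Just before a kept level $j$, each part of $P_j$ has its own skeleton, which passes within $r_j/4$ of all its vertices. At the first kept level, use the subtrees of $T_0$.

At a kept level, write $r=r_j$, $\lambda=\lambda_j$, $N=|Q_j|$ and $q=|P_j|$. The closed balls of radius $r/2$ around the points of $Q_j$ are disjoint. For each $u\in Q_j$, color red the portion of the skeleton of its part that lies in its ball. This portion has length at least $r/4$, unless the ball contains that whole skeleton. The exception occurs at most once per part. So the red length is at least $(N-q)r/4$. We now perform three operations.

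1. *Trim.* Root each skeleton. Keep the root and every point with a descendant at tree distance at least $\lambda$. Let $z$ be the total length deleted. Every deleted point is within $\lambda$ of what remains.

   Each remaining non-root leaf has a deleted path of length $\lambda$ below it, so there are at most $z/\lambda$ such leaves. Splitting at roots and branch points therefore gives at most $2z/\lambda$ arcs.

2. *Exchange.* Each $u\in Q_j$ has a short edge to another part of $P_j$ within the same part of $P_{j+1}$. So every surviving red point $x$ has a *partner* $x'$ on that other part's trimmed skeleton, at distance at most $r/2+\lambda+r/4+\lambda\le3\lambda$.

   Choose a maximal disjoint family of intervals of length $12\lambda$, each centered at a red point and lying in the interior of an arc. Let $M$ be their number. Along its arc, every surviving red point is within $6\lambda$ of an end or within $12\lambda$ of a chosen center. Hence
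   $$(N-q)r/4-z\le24z+24\lambda M. \tag{9}$$

   Select at least $M/4$ intervals so that no selected center has its partner in a selected interval. Such a selection exists: pick each interval with probability $1/2$, and discard it if its center's partner lies in a picked interval.

   For each selected center $x$ in turn, add the segment $xx'$. At most $q$ of these segments join different trees. Every other one closes a cycle containing one half of the interval around $x$. Delete the interior of that half, which has length $6\lambda$. This preserves connectivity.

   By (9), trimming and exchanging together reduce the total length by at least
   $$z+3\lambda M/4-6\lambda q\ge(N-q)r/128-6\lambda q.$$
   Every part of $P_j$ is now within distance $5\lambda$ of a single tree.

3. *Join.* If there is a next kept level, join the trees inside each of its parts by following edges of $T_0$. There are at most $q$ joins, and a join along $e$ costs at most $\rho(e)+10\lambda$. The next radius is at least $20\lambda$, so the invariant is restored.

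We have $q\le2m_j/s\le2\varepsilon^4N$. Apart from the lengths of the edges of $T_0$ used in joins, the level therefore reduces the total length by at least
$$(N-q)r/128-16\lambda q\ge Nr/256.$$
Each edge of $T_0$ is paid for at most once, either initially or in a join. The final length is nonnegative, which proves (8). □

### C. A Fixed Point

**Lemma 3.** *Let $\eta=2\sqrt{C_1\varepsilon}$. There is a shortcut $D$ such that the edges of $H$ with $R_D(e)\le\eta$ form a spanning subgraph of strength at least $(1-2\eta)s$.*

*Proof.* The shortcuts form a nonempty compact convex set, on which $R_D$ is continuous. Given $D$, put $g_e=[1-R_D(e)/\eta]_+$. For $t\in I=[(1-2\eta)s,(1-\eta)s]$, let $P_t$ minimize
$$g(\delta_H(P))-t(|P|-1).$$

Splitting a part cannot lower this quantity. So each part has $g$-weighted strength at least $t$, and hence strength at least $s/2$ in $H$.

If $t'<t$, every minimizer for $t$ refines every minimizer for $t'$. Otherwise, a part of the former meets $i\ge2$ parts of the latter. Merging those parts would lower the objective for $t'$ by at least $(t-t')(i-1)$. Consequently, the minimizer is unique for all but finitely many $t$, and the unique minimizers form a chain.

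Let $\pi(D)$ be the average over $t\in I$ of the uniform distribution on $\delta_H(P_t)$, using the zero vector when $P_t$ is trivial. By uniqueness and dominated convergence, $\pi$ is continuous. Define
$$\Gamma(D)=\Big\{D'\text{ a shortcut}:\ \sum_e\pi_e(D)R_{D'}(e)\le C_1\varepsilon\Big\}.$$
This set is convex, and it is nonempty by Lemma 2. The correspondence has a closed graph. Kakutani's theorem gives $D\in\Gamma(D)$.

For this $D$, suppose $P_t$ is nontrivial. Comparison with the trivial partition gives
$$g(\delta_H(P_t))\le t(|P_t|-1)\le(1-\eta)|\delta_H(P_t)|.$$
As $R_D(e)\ge\eta(1-g_e)$, the average resistance across $P_t$ is at least $\eta^2=4C_1\varepsilon$. Since $D\in\Gamma(D)$, this cannot hold for all $t\in I$.

So the trivial partition is optimal for some $t$, which means that $g(\delta_H(P))\ge t(|P|-1)$ for every $P$. The lemma follows because $g\le1$ and $g$ vanishes when $R_D(e)\ge\eta$. □

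### D. Repeated Halving

We use the following case of the theorem of Kyng, Luh and Song [15], which builds on [17]. If vectors $\mathbf u_i$ satisfy $\|\mathbf u_i\|^2\le a$ and $\sum_i\mathbf u_i\mathbf u_i^\top\preceq b\mathbf I$, then some subset $J$ satisfies, in operator norm,
$$\Big\|\sum_{i\in J}\mathbf u_i\mathbf u_i^\top-\tfrac12\sum_i\mathbf u_i\mathbf u_i^\top\Big\|\le2\sqrt{ab}. \tag{10}$$

*Proof of Theorem 8.* If $s$ is below a universal constant $s_0$, any spanning tree suffices. Otherwise, take $D$ from Lemma 3. Let $F$ be a union of $s'=\lfloor(1-2\eta)s\rfloor$ disjoint spanning trees whose edges have $R_D(e)\le\eta$.

As in [3], we choose weights on $F$ that nearly equalize the spanning tree marginals. Consider
$$\Psi(\gamma)=\log\sum_{T\subseteq F}\exp\Big(\sum_{e\in T}\gamma_e\Big)-\frac1{s'}\sum_{e\in F}\gamma_e,$$
where $T$ ranges over spanning trees. It is nonnegative, as one sees by retaining only the heaviest of the $s'$ disjoint trees. A smooth function bounded below has points of arbitrarily small gradient. By Kirchhoff's formula, its partial derivatives are $c_eR_c(e)-1/s'$, where $c_e=\exp(\gamma_e)$. We can therefore choose $c$ with $c_eR_c(e)\le(1+\eta)/s'$ for all $e\in F$.

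Let $\mathbf b_e$ be the incidence vector of $e$. Let $L_D$ and $L_c$ be the Laplacians, restricted to vectors with coordinate sum zero. Define
$$\mathbf x_e=L_D^{-1/2}\mathbf b_e,\qquad\mathbf z_e=\sqrt{c_e}\,L_c^{-1/2}\mathbf b_e.$$
Then $\sum_{e\in F}\mathbf x_e\mathbf x_e^\top\preceq2\mathbf I$ and $\sum_{e\in F}\mathbf z_e\mathbf z_e^\top=\mathbf I$. Also $\|\mathbf x_e\|^2\le\eta$ and $\|\mathbf z_e\|^2\le(1+\eta)/s'\le\eta$.

Apply (10) to the concatenations $(\mathbf x_e,\mathbf z_e)$, with $a=2\eta$ and $b=3$. This gives $H'\subseteq F$ with error at most $\zeta=5\sqrt\eta$. Since $D$ is a shortcut, the first diagonal block gives
$$|\delta_{H'}(S)|\le(1/2+\zeta)\,|\delta_H(S)|\quad\text{for all }S.$$

The second block gives $\sum_{e\in H'}\mathbf z_e\mathbf z_e^\top\succeq(1/2-\zeta)\mathbf I$. For a partition $P$, the subspace orthogonal to the vectors $\mathbf z_e$ of all noncrossing edges has dimension at least $|P|-1$. Taking the trace on this subspace yields
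$$|\delta_{H'}(P)|\,(1+\eta)/s'\ge(1/2-\zeta)(|P|-1).$$

Thus $H'$ has strength at least $(1-Cs^{-1/20})s/2$, and its cuts are at most $(1+Cs^{-1/20})/2$ times those of $H$.

Repeat until the strength bound first falls below $s_0$. The bounds at least halve, so the errors $s^{-1/20}$ have a bounded sum. The final graph is connected, and its cuts are $O(1/s)$ times the original cuts. Any of its spanning trees proves the theorem. □

*Proof of Theorem 2.* Write the distribution of Theorem 6 as the uniform distribution on a list of $s$ trees, and let $H$ be their union as a multigraph. Theorem 8 gives a tree $T$ with
$$|\delta_T(S)|\le(C/s)\,|\delta_H(S)|=O(\overline{\mathrm{vc}}(k))\quad\text{for all }S\in\mathcal H_k.$$
Order $U$ by first visit in a depth-first traversal of $T$. The traversal uses each edge twice, so $S$ separates at most $2|\delta_T(S)|$ consecutive pairs. □

## VI. COMPARISON RESULTS

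We compare the optimal rank with two standard models, and then record a consequence for online prediction.

### A. Laplacian Eigenvectors

Take a path on $n-1\ge3$ vertices and attach another leaf to its second vertex. This tree has $\tau(1)=2$, so $d(1)=O(1)$.

The two leaves with a common neighbor have equal entries in every Laplacian eigenvector whose eigenvalue is not $1$. The path has eigenvalues $2-2\cos(\pi i/(n-1))$, at least $(n-1)/3$ of which are below $1$. By interlacing, the tree has at least as many. So the spectral embedding of [21] identifies these leaves whenever $d\le(n-1)/3$. It then misses a labeling of cut size one.

### B. One-vs.-all

Take a star with $n-1$ leaves. Put the center and any subset of the leaves in one class, and give every other leaf its own class. All these labelings have $\kappa(y)\le1$, so a joint model of constant rank realizes them.

The one-vs.-all task for the center's class shatters the leaves. Making that task linearly separable for all these labelings requires rank at least $n-1$, whatever the embedding.

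### C. Online Learning and Selective Sampling

The ordering can also serve as the spine for the nearest-neighbor learner of [13].

**Corollary 9.** *For every network, $k\ge0$ and $q\in(0,1]$, there is a learner that queries each label with probability $q$ and has the following guarantee. If every union of classes of the target labeling lies in $\mathcal H_k$, it makes $O(\overline{\mathrm{vc}}(k)\log n\,/q)$ expected mistakes on every vertex sequence.*

*Proof.* A random union of classes separates two given classes with probability $1/2$. So the label changes $O(\overline{\mathrm{vc}}(k))$ times along the ordering of Theorem 2.

Predict with the nearest queried vertex in this ordering. After the first query, each queried mistake has a label change between the current vertex and that neighbor. Storing the vertex either bounds the gap containing this change for the first time, or at least halves it. Each change is thus charged at most $1+\log_2n$ times. Since each mistake is queried independently with probability $q$, the bound follows. □

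## VII. CONCLUSIONS

A joint linear model of rank proportional to the VC dimension loses no labeling of small cut size on any undirected graph, regardless of the number of classes. On directed graphs and hypergraphs, the rank and the VC dimension have the same concave majorant up to a constant.

For directed inputs, we have not determined $d(k)$ at each individual $k$. Our constant-factor construction is an existence proof, and our polynomial-time construction loses a logarithm. The margins of the moment curve can also be very small, so attaining optimal rank together with a large margin remains open.
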